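# Almost-linear network loading for perturbed utility Markovian models with a well-posedness margin

Claude

*Autonomous unpublished manuscript*

## Short summary

Algorithms for Markovian traffic equilibrium repeatedly load the network by solving an undiscounted Bellman equation. On cyclic networks, the standard methods for nonlinear models can need a number of passes that grows with trip length. This paper removes that dependence. We consider perturbed utility route choice on any directed network with $m$ links and nonnegative costs, under two conditions. The regret of each link choice has a moment of some order $p>1$ bounded at a scale $\mu$, and the model is well posed with a margin $\delta$ per link. A deterministic algorithm then computes the value function in $m^{1+o(1)}(\mu/\delta)^{O(1)}$ operations, for polynomially bounded data and inverse polynomial accuracy. It also computes the link flows if the choice probabilities are Lipschitz. Under exponential tails, the factor $m^{o(1)}$ becomes polylogarithmic. This case includes nested recursive logit, network GEV, probit link choice, α-entmax and sparsemax. Travelers may follow cycles, and strict stage negativity is not required. Finally, a polylogarithmic dependence on $\mu/\delta$, even for sparsemax alone, would solve every discounted Markov decision process in nearly linear time.

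**Keywords:** computational complexity; corner solutions; Markovian traffic equilibrium; network loading; perturbed utility.

## 1 Introduction

Deterministic traffic assignment scales because loading one destination costs one shortest path tree. Dial (1971) made logit loading equally cheap by confining travelers to an acyclic subnetwork, a device still used in current solvers (Li et al., 2026). Markovian models lift this restriction (Akamatsu, 1996; Baillon & Cominetti, 2008; Fosgerau et al., 2013) and allow richer substitution patterns (Mai et al., 2015; Oyama et al., 2022). Yao & Zhang (2026) unify them in the perturbed utility Markovian choice model (PUMCM), which also permits zero choice probabilities. They prove that modified policy iteration converges, and they observe roughly linear runtimes on grids. Can this whole family be loaded at close to the cost of a shortest path tree?

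Three obstacles stand in the way. First, value and policy iteration (Mai & Frejinger, 2022; Yao & Zhang, 2026) may carry information only one link per pass, and then take quadratic time. Dijkstra-like methods avoid this when the optimal policy always moves to a state of lower cost-to-go (Tsitsiklis, 1995; Vladimirsky, 2008), which excludes cycles. Prioritized variants allow cycles (McMahan & Gordon, 2005), but we know of no comparable bound for them.

Second, fast linear algebra applies directly only to logit with a common scale, whose Bellman equation is linear in the exponentiated values. These values decay exponentially with trip length, so normwise solvers (Ahmadinejad et al., 2019) do not suffice. Ghadiri et al. (2026) and Farfan et al. (2025) obtain entrywise accuracy for symmetric diagonally dominant systems, the latter in almost-linear time. Their methods tolerate poor conditioning much better than ours, but they rely on linearity.

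Third, the theory of Yao & Zhang assumes strict stage negativity. A well-posed model can violate this condition, for instance at a junction with short links. A node potential restores it, but finding one is itself a global nonlinear problem.

This paper makes three contributions.

1. *Almost-linear loading.* Under a moment condition and strict stage negativity, a multiscale label-correcting method loads a PUMCM in time almost linear in network size and polynomial in the ratio $\mu/\delta$ of dispersion to margin. To our knowledge, this is the first such bound for nonlinear Markovian models with cyclic flows.
2. *Certified well-posedness.* For nonnegative costs, a potential that restores stage negativity is found within the same bound whenever one with margin $\delta$ exists.
3. *The role of the margin.* Sparsemax loading with a common scale and a small margin simulates arbitrary discounted Markov decision processes (MDPs).

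We build on several earlier ideas. Working in a moving window of values is related to the threshold decay of Ghadiri et al. (2026). Our recursion over precision and distance has a shape similar to that of Parys (2019) for parity games. The search for a potential adapts the approach of Bernstein et al. (2022) to negative-weight shortest paths, using the path covers of Haeupler et al. (2025).

## 2 Methodology

### Model and main theorem

The network has a destination $d$, a set $\mathcal S$ of $n$ other nodes, and $m$ links. Every node can reach $d$, and no link leaves $d$. A link $a\in\mathcal A_s$ leaves $s$, costs $c_a$, and leads with certainty to its head $h(a)$. Loops and parallel links are allowed. Choice at $s$ is described by a surplus function $H_s$ on $\mathbb R^{\mathcal A_s}$.

**Assumption 1** (Surplus function; Yao & Zhang, 2026). Each $H_s$ is convex and continuously differentiable, $\nabla H_s(Q)$ is a probability vector, and $H_s(Q+t\mathbf 1)=H_s(Q)+t$.

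**Assumption 2** (Dispersion). There are $\mu>0$ and $p\in(1,2]$ such that, for all $s$ and $Q$, with $\pi=\nabla H_s(Q)$,
$$H_s(Q)\ge\max_aQ_a-\mu,\qquad \sum_a\pi_a\,|H_s(Q)-Q_a|^p\le\mu^p .$$

We call $H_s(Q)-Q_a$ the *regret* of link $a$. The model has *exponential tails* if, in addition, $\sum_a\pi_ae^{|H_s(Q)-Q_a|/\mu}\le2$ for all $s$ and $Q$. Since $x^2\le e^x-1$ for $x\ge0$, we then take $p=2$. Section 3 verifies these conditions for the standard models.

We work with costs-to-go $J=-V$, where $V$ is the usual value function. For $J\in\mathbb R^{\mathcal S\cup\{d\}}$, let
$$T_sJ=-H_s\big((-c_a-J_{h(a)})_{a\in\mathcal A_s}\big).$$
The *policy at $J$* is the gradient $\pi$ of $H_s$ at this argument. The operator $T$ is monotone and commutes with the addition of constants. Convexity and Assumption 2 give
$$T_sJ'\le T_sJ+\sum_a\pi_a(J'-J)_{h(a)},\tag{1}$$
$$T_sJ\le \ell_a+J_{h(a)},\qquad\text{where }\ell_a:=c_a+\mu.\tag{2}$$

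The Bellman equation is $J_s=T_sJ$ on $\mathcal S$, with $J_d=0$. A policy is *proper* if it reaches $d$ almost surely from every node. Network loading asks for the solution $J^*$, and for the expected link flows $x^*(q)$ of a load $q\in\mathbb R_+^{\mathcal S}$ that follows the policy at $J^*$.

**Definition 3** (Potential and margin). A vector $Y$ is a *potential with margin $\delta$* if $T_sY\ge Y_s+\delta$ for all $s\in\mathcal S$.

Strict stage negativity, $H_s(-c)<0$ for all $s$, says that the zero vector has positive margin. Given a potential $Y$, *reweighting* replaces $c_a$ by $c_a+Y_{h(a)}-Y_s$. It gives the zero vector the margin of $Y$, subtracts $Y-Y_d\mathbf 1$ from $J^*$, and leaves the policy and flows unchanged.

**Lemma 4** (Well-posedness). *Suppose Assumptions 1 and 2 hold.*

(i) *A potential with positive margin exists if and only if the Bellman equation has a solution whose policy is proper. The solution is then unique.*

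(ii) *If the zero vector has margin $\delta>0$, then $\ell_a\ge\delta$ and $0\le J^*\le\bar J:=n\max_a\ell_a$. A trip from $s$ has at most $J^*_s/\delta$ links in expectation.*

*Proof.* Suppose a potential with margin $\delta>0$ exists, and reweight so that it is zero. By (2), $\ell_a\ge\delta$. The iterates of $T$ from zero increase, and by (2) they stay below the $\ell$-distances to $d$. They therefore converge to a solution in $[0,\bar J]$.

Let $J$ be any solution, and let $P$ be the transition matrix of its policy on $\mathcal S$. Taking $J'=0$ in (1) gives $(I-P)J\ge\delta\mathbf 1$. Hence $\delta\sum_{i<k}P^i\mathbf 1\le J-P^kJ$ is bounded in $k$. Thus the policy is proper and $(I-P)^{-1}\mathbf 1\le J/\delta$. Any other solution satisfies $J'-J\le P(J'-J)$, so $J'\le J$, and symmetry gives uniqueness.

Conversely, let the policy at a solution $J$ be proper, and put $N=(I-P)^{-1}\mathbf 1$. Then $T(J-tN)-(J-tN)=t\mathbf 1+o(t)$, which is positive for small $t>0$. ∎

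The margin thus measures how much every link could be subsidized before the model ceases to be well posed.

We count arithmetic operations and comparisons on real numbers. An evaluation of $H_s$ or $\nabla H_s$ counts as $|\mathcal A_s|$ operations. Implied constants depend only on $p$.

**Theorem 5** (Almost-linear loading). *Suppose Assumptions 1 and 2 hold, all costs lie in $[0,C]$, and a potential with margin $\delta\in(0,\mu]$ exists. For $\varepsilon\in(0,1]$ and $L\ge1$, put*
$$\Lambda=\log\frac{16\,mL\,(C+\mu)}{\delta\varepsilon},\qquad \Gamma=(\mu/\delta)^{O(1)}\,e^{O(\sqrt{\Lambda\log\Lambda})}.$$
*A deterministic algorithm, given these parameters but not the potential, computes the following in $O(m\Gamma)$ operations:*

(i) *a potential with margin $\delta/8$;*

(ii) *a vector $J$ with $\|J-J^*\|_\infty\le\varepsilon\mu$;*

(iii) *flows $x$ with $\|x-x^*(q)\|_1\le\varepsilon\|q\|_1$, provided that $\|\nabla H_s(Q)-\nabla H_s(Q')\|_1\le (L/\mu)\|Q-Q'\|_\infty$ for all $s,Q,Q'$.*

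*Under exponential tails, the same holds with $\Gamma=(\mu\Lambda/\delta)^{O(1)}$.*

The rest of this section proves the theorem. We choose units so that $\mu=1$.

### Descent of the cost-to-go

A traveler's cost-to-go can rise along a trip. We first show that large rises are rare.

**Lemma 6** (Truncation). *There is $G\ge2$, with $G=O(\delta^{-1/(p-1)})$, such that $H_s(Q)\le-\delta$ implies $H_s(\max\{Q,-G\})\le-\delta/2$. The maximum is taken componentwise.*

*Proof.* Put $f(g)=H_s(\max\{Q,-g\})$. Suppose $g\ge2$ and $f(g)>-\delta$. At the truncated vector, every link with $Q_a<-g$ has regret at least $g-1\ge g/2$. These links have total probability at most $4g^{-p}$, so convexity gives $f(2g)\ge f(g)-4g^{1-p}$.

Hence $\max\{f,-\delta\}$ falls by at most $4g^{1-p}$ when $g$ doubles, and it equals $-\delta$ for large $g$. Summing gives $f(G)\le-\delta+4G^{1-p}/(1-2^{1-p})$. ∎

In this subsection and the next, the zero vector has margin $\delta$. Costs may be negative, as they can be after reweighting. Let $\pi$ be the policy at $J^*$, and let $X_0,X_1,\dots$ be its Markov chain. For $a\in\mathcal A_s$, put
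$$\rho_a=c_a+J^*_{h(a)}-J^*_s,\qquad \xi_a=\rho_a-\min\{c_a,G\}.$$
Here $\rho_a\ge-1$ is the regret, and $c_a>-1$. We have
$$\xi_a\ge J^*_{h(a)}-J^*_s,\qquad \xi_a\ge-G-1,\qquad |\xi_a|\le|\rho_a|+G,\qquad \sum_a\pi_a\xi_a\le-\delta/2.\tag{3}$$
For the last inequality, convexity gives $\sum_a\pi_a\xi_a\le H_s(-\min\{c,G\})$, and Lemma 6 applies.

**Lemma 7** (Descent). *Fix $z\ge0$, and put $y_s=J^*_s-z$ and $R=5(G+1)/\delta$.*

(a) *If $y_s>0$, some walk from $s$ ends at a node $v$ with $y_v\le0$ and satisfies $\ell(\text{walk})+y_v<R(y_s+1)$.*

(b) *Let $w\ge4$, $K=\lceil4w/\delta\rceil$ and $0<y_{X_0}\le1$. Let $\tau$ be the smaller of $K$ and the first time that $y_{X_k}\notin(0,w]$. Then*
$$\mathbb E\big[\max\{w,y_{X_\tau}\}\,\mathbf 1\{y_{X_\tau}>0\}\big]\le\eta(w),$$
*where $\eta(w)=O(\delta^{-O(1)}w^{1-p})$. Under exponential tails, there is $\lambda$ with $1/\lambda=O(\delta^{-3})$ such that one can take $\eta(w)=2we^{-\lambda w}$ for $w\ge1/\lambda$.*

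*Proof.* (a) Start the chain at $s$ and stop it at the first time $\tau$ that $y\le0$. By (3), the partial sums of $\xi$ up to $\tau$ are at least $-y_s-G-1$, and they drift down by at least $\delta/2$ per step. Hence $\mathbb E\tau\le2(y_s+G+1)/\delta$.

The realized walk satisfies $\ell(\text{walk})+y_{X_\tau}=y_s+\sum_{i\le\tau}(1+\rho_{a_i})$, where $a_i$ is its $i$-th link. The expectation is at most $y_s+2\mathbb E\tau<R(y_s+1)$, so some realization has the stated property.

(b) Put $Z_k=1+\sum_{i\le k}(\xi_{a_i}+\delta/4)$. Then $Z_k\ge y_{X_k}+k\delta/4$. Thus $Z_k>0$ before $\tau$, and $Z_\tau\ge\max\{w,y_{X_\tau}\}$ whenever $y_{X_\tau}>0$. It suffices to bound $\mathbb E[Z_\tau\mathbf 1\{Z_\tau\ge w\}]$.

Given the past, an increment $u$ of $Z$ has mean at most $-\delta/4$ and $L^p$ norm at most $G+2$. The derivative of $|\cdot|^p$ is $(p-1)$-Hölder with constant $2p$, so
$$|b+u|^p\le b^p+pb^{p-1}u+2|u|^p\qquad(b>0).$$
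Define $B$ by $B^{p-1}=8(G+2)^p/\delta$. Then $|B+Z_{k\wedge\tau}|^p$ is a supermartingale, and the required expectation is at most $(B+1)^pw^{1-p}$.

Under exponential tails and for $\lambda\le1/(2G+4)$, Taylor's formula gives $\mathbb Ee^{\lambda u}\le1-\lambda\delta/4+O(\lambda^2G^2)$. Take $\lambda$ to be a small constant times $\delta/G^2$. Then $\mathbb Ee^{\lambda Z_\tau}\le e^\lambda\le2$. The claim follows because $Z\le we^{\lambda(Z-w)}$ for $Z\ge w\ge1/\lambda$. ∎

### Network loading via multiscale sweeps

Lemma 7 suggests moving a front through the cost-to-go axis and updating only the nodes in a window ahead of it. Under exponential tails, a window of logarithmic width suffices. Under polynomial tails, a single window would have to be polynomially wide. We therefore estimate distant nodes by a less accurate sweep that runs ahead, and apply this device recursively.

Fix an integer $w\ge4$ for which Lemma 7(b) gives $\kappa:=8\eta(w)\le1/(4R)$, and put $\varepsilon_j=R\kappa^j$. The algorithm keeps labels $J_s$ and uses two operations.

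- $\mathrm{Scan}(x,x')$ is Dijkstra's algorithm on $[x,x')$. It repeatedly takes the node $v$ of smallest label in this interval that it has not yet taken. For every link $a$ from a node $s$ to $v$, it sets $J_s\leftarrow\min\{J_s,\ell_a+J_v\}$.
- $\mathrm{Relax}(x)$ performs $K=\lceil4w/\delta\rceil$ rounds. Each round sets $J_s\leftarrow\min\{J_s,\max\{x,T_sJ\}\}$ for every $s\in\mathcal S$ with label in $[x,x+9Rw]$.

**Algorithm 1** Multiscale sweep with precision level $j^*$

```
Sweep(j, x, t):
    if no label lies in [x, x + (j + 10R)t]: return
    if j = 0:
        Scan(x, x + Rt)
    else if t = w:
        for i = 0, ..., w-1:  Relax(x + i);  Scan(x + i, x + i + 1)
    else:
        for x' = x, x + t/2:  Sweep(j-1, x', t);  Sweep(j, x', t/2)

Main:
    J_d <- 0;  J_s <- J̄ for all s in S
    t* <- the least number w·2^k (k = 0, 1, ...) that is at least 2J̄
    for j = 0, ..., j*:  Sweep(j, 0, t*)
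```

Labels never increase. By monotonicity and (2), they remain at least $J^*$. By induction, a call scans or relaxes only nodes with labels in its *range* $[x,x+(j+10R)t]$. The first line therefore skips only calls that would do nothing.

**Definition 8** (Front). For $0\le\beta\le x$, define the *height* and *excess* of a node by
$$y_s=J^*_s+\beta-x,\qquad e_s=(J_s-J^*_s-\beta)_+ .$$
The pair $(x,\beta)$ is a *front* if:

(F1) $e_s=0$ whenever $y_s\le0$;

(F2) $J_s\le\ell_a+J_v$ for every link $a$ from $s$ to a node $v$ with $J_v<x$.

The number $\beta$ is the accumulated error and appears only in the analysis. Operations at positions $x$ or higher never assign a label below $x$, so they preserve the front $(x,\beta)$. Since $\ell>0$, $\mathrm{Scan}(x,x')$ extends (F2) from $x$ to $x'$.

**Lemma 9** (Accuracy of a sweep). *Let $(x,\beta)$ be a front and $t\in\{w,2w,4w,\dots\}$. If $j\ge1$, suppose also that*
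$$e_s\le8\varepsilon_{j-1}\max\{t/4,\;y_s-t\}\quad\text{for all }s.\tag{4}$$
*Then, after $\mathrm{Sweep}(j,x,t)$:*

(a) *$e_s\le\varepsilon_jt$ whenever $y_s\le3t/4$;*

(b) *if $j\ge1$, the pair $(x+t,\;\beta+\varepsilon_jt)$ is a front.*

*Proof.* We use induction on $j$ and then on $t$. For $j\ge1$ we have $\varepsilon_j\le1/4$, so (b) implies (a).

*Case $j=0$.* Let $0<y_s\le3t/4$, so that $y_s+1\le t$. Take the walk of Lemma 7(a) with $z=x-\beta$. By (F1), its end satisfies $J_v\le x+y_v$. After the scan, (F2) holds at $x+Rt$. Applying it backward along the walk gives
$$J_s\le x+y_v+\ell(\text{walk})<x+Rt.$$
Thus $e_s\le Rt=\varepsilon_0t$.

*Case $j\ge1$ and $t=w$.* Suppose $(x',\beta')=(x+i,\beta+i\varepsilon_j)$ is a front, with heights $y'$ and excesses $e'$. Since $y'\ge y-w$ and $e'\le e$, (4) gives
$$e'_s\le8\varepsilon_{j-1}\max\{w,y'_s\}.\tag{5}$$
A node with $0<y'_s\le w$ and $e'_s>0$ has label $x'+y'_s+e'_s\in[x',x'+9Rw]$. It is therefore updated in the next round of $\mathrm{Relax}(x')$. By (1),
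$$T_sJ\le J^*_s+\beta'+\sum_a\pi_ae'_{h(a)},$$
and also $x'<J^*_s+\beta'$. So after each round, the excess at any node of height in $(0,w]$ is at most the $\pi$-average of the excesses before that round. No excess increases.

Iterating over $K$ rounds bounds the final excess by the expected initial excess at $X_\tau$, with $\tau$ as in Lemma 7(b). By (F1), (5) and that lemma, every node with $y'_s\le1$ ends with $e'_s\le8\varepsilon_{j-1}\eta(w)=\varepsilon_j$. After the scan, $(x'+1,\beta'+\varepsilon_j)$ is a front. Repeating $w$ times proves (b).

*Case $j\ge1$ and $t>w$.* Consider either half of the call, starting from its front $(x',\beta')$. For the first half this is $(x,\beta)$. In both halves $y'\ge y-t/2$, so
$$e'_s\le8\varepsilon_{j-1}\max\{t/4,\;y'_s-t/2\}.\tag{6}$$
This maximum is at most $3\max\{t/4,y'_s-t\}$, and $\kappa\le1/3$. Hence the hypothesis holds for $\mathrm{Sweep}(j-1,x',t)$.

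After that call, $e'_s\le\varepsilon_{j-1}t$ when $y'_s\le3t/4$. When $y'_s>3t/4$, the maximum in (6) equals $y'_s-t/2$. Together these give
$$e'_s\le8\varepsilon_{j-1}\max\{t/8,\;y'_s-t/2\},$$
which is (4) for $\mathrm{Sweep}(j,x',t/2)$. That call produces the front $(x'+t/2,\beta'+\varepsilon_jt/2)$. The two halves together prove (b). ∎

**Proposition 10** (Loading under stage negativity). *Suppose Assumptions 1 and 2 hold, $|c_a|\le C$, and the zero vector has margin $\delta$. Then conclusions (ii) and (iii) of Theorem 5 hold.*

*Proof.* *Accuracy.* The pair $(0,0)$ is a front, and all its heights are at most $t^*/2$. Conclusion (a) at one level gives (4) at the next. Hence Algorithm 1 ends with $0\le J-J^*\le R\kappa^{j^*}t^*$.

In general, take $w$ to be $e^{\sqrt{\Lambda\log\Lambda}}$ times a sufficiently large polynomial in $1/\delta$, so that
$$\kappa\le e^{-(p-1)\sqrt{\Lambda\log\Lambda}}/(4R).$$
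Since $\log(Rt^*/\varepsilon)=O(\Lambda)$, a level $j^*=O(\sqrt{\Lambda/\log\Lambda})$ gives error at most $\varepsilon$. Under exponential tails, $w=O(\Lambda/\lambda)$ and $j^*=1$ suffice.

*Work.* Within one top-level call, each descendant is reached by a sequence of recursive steps. Define its *pattern* by recording, for each step, whether it lowers $j$ or halves $t$. For steps that lower $j$, record also which half is used. There are at most $j^*$ lowering steps and $O(\Lambda)$ halving steps, so there are at most $O(\Lambda)^{j^*+2}$ patterns.

Calls with the same pattern have the same $j$ and $t$. They differ only in the halves chosen at halving steps, and they run in the lexicographic order of these choices. Their positions $x$ therefore increase in time, by at least $t$ from one call to the next.

Say that a node is *involved* in a call if its label lies in the call's range at some time during the call. Once it is involved at position $x$, its label stays at most $x+(j+10R)t$. It is therefore involved in at most $j+10R+1$ calls of each pattern.

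Every call that is not skipped involves some node. A nonrecursive call scans or relaxes each involved node $O(wK)$ times, each time at a cost proportional to its degree. Keeping the labels in a balanced search tree adds a logarithmic factor. The total over all top-level calls is
$$O\big(m\,wK\,(j^*+R)\big)\cdot O(\Lambda)^{j^*+4}=O(m\Gamma).$$

*Flows.* Let $\tilde J$ be the computed labels, so that $0\le\tilde J-J^*\le1$. Run Algorithm 1 again with the labels frozen at $\tilde J$, the scans omitted, and all intervals widened by 1 at both ends. Record the sequence $s_1,\dots,s_N$ of nodes that Relax would update. The count above gives $N=O(m\Gamma)$.

Start from $E=1$ on $\mathcal S$ and $E_d=0$, and perform $E_s\leftarrow\sum_a\pi_aE_{h(a)}$ along this sequence. The vector $E$ never increases and stays in $[0,1]$, so the virtual labels $J^*+E$ are within 1 of $\tilde J$. The proof of Lemma 9 applies to these labels. Indeed, the case $j=0$ holds automatically, (F2) was used only there, and the other cases use only the averaging of excesses. With target accuracy $\varepsilon\delta/(2\bar J)$, we end with $E\le\varepsilon\delta/(2\bar J)$.

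Now place the load $q$ on the nodes and visit $s_N,\dots,s_1$. At each visit, send all mass at the node along its links in the proportions $\pi$, and record the flow. Mass reaching $d$ is removed. These operations are the transposes of the updates of $E$, so the undelivered mass is $q^\top E$. By Lemma 4(ii), the flow it would still generate is at most $\varepsilon\|q\|_1/2$.

Finally, suppose we use probabilities within $\varepsilon'$ of $\pi$ in $\|\cdot\|_1$. After $k$ visits the masses differ by at most $k\varepsilon'\|q\|_1$, so the recorded flows differ by at most $N^2\varepsilon'\|q\|_1$ in total. The bound on $N$ is $e^{O(\Lambda)}$ and does not depend on the accuracy of $\tilde J$. It therefore suffices to compute $\tilde J$ to accuracy $e^{-O(\Lambda)}$ and use its policy. ∎

The existence, uniqueness and computation of $J^*$ did not use differentiability. They need only a choice of subgradient that satisfies Assumption 2. In particular, they apply when a node has an extra *stop link* to $d$ and the surplus $\max\{H_s(Q),Q_{\rm stop}\}$.

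### Finding a potential

We return to the original costs $c\ge0$, with lengths $\ell_a=c_a+1$. Let $\operatorname{vol}(U)$ be the sum of the degrees of the nodes of $U$ in the full network. The *diameter* of $U$ is the largest directed $\ell$-distance in the network between two of its nodes. The next lemma is a version of the path cover theorem of Haeupler et al. (2025). We include their ball-growing argument in the form needed here.

**Lemma 11** (Ordered cover). *Given $U\subseteq\mathcal S$, $\Delta>0$ and $\zeta\in(0,1]$, one can find sets $U_1,\dots,U_N\subseteq U$ in $O(\operatorname{vol}(U)\Lambda^2)$ operations such that:*

(a) *$\sum_i\operatorname{vol}(U_i)\le(1+\zeta)\operatorname{vol}(U)$;*

(b) *each $U_i$ has diameter $O(\Delta\Lambda^2/\zeta)$;*

(c) *the node sequence of every walk in $U$ of length at most $\Delta$ splits into consecutive, possibly empty, pieces lying in $U_1,\dots,U_N$, in this order.*

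*Proof.* Let $\zeta'$ be a small constant times $\zeta/\Lambda$. Start with the remainder $W=U$, and pick $v\in W$. In the subnetwork on $W$, grow the outward and inward balls of $v$ by two Dijkstra searches that alternate operations.

Stop a search at the first radius $r\in\{0,\Delta,2\Delta,\dots\}$ for which passing to $r+\Delta$ multiplies the volume by at most $1+\zeta'$. Necessarily $r=O(\Delta\Lambda/\zeta')$. Write $O\subseteq O^+$ and $I\subseteq I^+$ for the outward and inward balls at the two radii.

If a search stops with its larger ball of volume at most $\frac34\operatorname{vol}(W)$, abandon the other search. Replace $W$ by the ordered pair
$$(W\setminus O,\;O^+)\qquad\text{or}\qquad(I^+,\;W\setminus I),$$
respectively. A walk of length at most $\Delta$ stays in $O^+$ after its first visit to $O$, and lies in $I^+$ up to its last visit to $I$. So (c) is preserved. Charge the work to the ball, and continue with the remainder $W\setminus O$ or $W\setminus I$.

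If both larger balls exceed $\frac34\operatorname{vol}(W)$, replace $W$ by
$$(I^+\setminus O,\;\;I^+\cap O^+,\;\;W\setminus I).$$
The same two observations give (c). The middle set satisfies (b) and is final. Each of the others has volume at most $\frac12\operatorname{vol}(W)$.

This pass takes $O(\operatorname{vol}(U)\Lambda)$ operations. It produces sets of total volume at most $(1+2\zeta')\operatorname{vol}(U)$, and each nonfinal set has volume at most $\frac34\operatorname{vol}(U)$. Recursing on the nonfinal sets takes $O(\Lambda)$ levels, which proves (a) and the time bound. ∎

**Proposition 12** (Computing a potential). *Under the hypotheses of Theorem 5, a potential with margin $\delta/8$ and entries of size $O(nG)$ can be computed in $O(m\Gamma)$ operations.*

*Proof.* *A reference potential.* Take a potential with margin $\delta$, sort its values, and shrink every gap larger than $G$ to $G$. Since $c\ge0$, each reweighted cost remains at least the minimum of its old value and $G$. By Lemma 6, the result $Y$ has margin $\delta/2$. Its oscillation is at most $M:=nG$. By (2), its oscillation on any set is at most the diameter of that set. We use $Y$ only in the analysis.

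*The recursive task.* Put
$$k^*=\lceil\log_2M\rceil,\qquad \sigma=\frac{\delta}{16(k^*+1)},\qquad\theta_k=\frac\delta8+2k\sigma .$$
A call at depth $k\le k^*$ receives a set $U$ on which $Y$ oscillates by at most $D=M2^{-k}$. It returns a vector $Y^U$ that equals $M$ off $U$, lies in $[-M-1,1]$ on $U$, and satisfies
$$T_sY^U\ge Y^U_s+\theta_k\qquad(s\in U).$$
The call with $U=\mathcal S$ and $k=0$ proves the proposition.

Let $\theta=\theta_k+\sigma\le\delta/4$, and consider the stopping problem
$$J_s=\min\{0,\;T_sJ-\theta\}\quad(s\in U),\qquad J=M\text{ off }U.\tag{7}$$
Put $Y'=Y-(\max_UY)\mathbf 1$. Iteration of (7) from zero on $U$ decreases and stays above $Y'$. It converges to a solution $J^\circ$ with $-D\le J^\circ\le0$ on $U$. Any approximation of $J^\circ$ on $U$ within $\sigma/2$ is a valid output.

*Trips in the stopping problem are short.* Follow the policy at $J^\circ$ from a node of $U$. End the trip on leaving $U$ or on reaching a node with $J^\circ_s=0$. At every other node, (1) gives
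$$\sum_a\pi_a(J^\circ-Y')_{h(a)}\le(J^\circ-Y')_s-\delta/4 .$$
The vector $J^\circ-Y'$ is nonnegative everywhere and at most $D$ on $U$. So a trip has at most $4D/\delta$ links in expectation.

Along the trip, $\ell_a=1+\rho_a+\theta+J^\circ_s-J^\circ_{h(a)}$, where $\rho_a$ is now the regret at $J^\circ$. The trip starts at a nonpositive value of $J^\circ$ and ends at a nonnegative one. Its expected length is therefore at most $12D/\delta$.

*Solving the stopping problem.* Start from zero on $U$. The error $J-J^\circ$ is nonnegative, at most $D$, and zero wherever trips end. If $k=k^*$, then $D\le1$. By (1) and Markov's inequality, every $\lceil8/\delta\rceil$ iterations of (7) halve the error.

If $k<k^*$, apply Lemma 11 with $\zeta=1/k^*$ and $\Delta=\Theta(D\zeta/\Lambda^2)$, chosen so that all diameters are at most $D/2$. Compute each $Y^{U_i}$ recursively, once. A *block solve* replaces $J$ on $U_i$ by the solution of (7) on $U_i$, with the other entries held fixed. A *pass* performs block solves on $U_N,\dots,U_1$.

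A block solve is an instance of Proposition 10. Subtract $\theta$ from the link costs and add stop links of cost zero. Redirect links leaving $U_i$ to $d$, adding the fixed entries to their costs. The fixed entries are at least $-M-1$, so $Y^{U_i}-(2M+2)\mathbf 1$ on $U_i$ is a potential with margin $\sigma$ for this instance. After reweighting, accuracy $e^{-O(\Lambda)}$ costs $O(\operatorname{vol}(U_i)\Gamma)$ operations. By (1) and properness, exact block solves are monotone and nonexpansive in the maximum norm, and they fix $J^\circ$.

By (1), the error after an exact block solve is at most the expected previous error at the point where the trip ends or first leaves the block. Compose these bounds over $r$ passes. The trip then meets the blocks in the order $U_1,\dots,U_N$, repeated $r$ times, and stays in each for as long as possible. The error shrinks by a factor at most the probability that the trip has not ended after the last block.

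A walk of length at most $r\Delta$ splits into at most $r$ walks of length at most $\Delta$, with the connecting links omitted. By Lemma 11(c), such a trip has ended after the last block, since staying longer in a block cannot delay its progress. Markov's inequality now shows that
$$r=\lceil24D/(\delta\Delta)\rceil=O(\Lambda^3/\delta)$$
passes halve the error. Thus $O(\Lambda^4/\delta)$ passes give error at most $\sigma/4$. Errors of inexact block solves add, by nonexpansiveness, so accuracy $e^{-O(\Lambda)}$ in each contributes at most another $\sigma/4$.

The sets at any depth have total volume at most $(1+1/k^*)^{k^*}\cdot2m=O(m)$, and there are $O(\Lambda)$ depths. The total work is $O(m\Gamma)$. ∎

*Proof of Theorem 5.* Apply Proposition 12, reweight, and apply Proposition 10 with margin $\delta/8$. The reweighted costs have size $O(C+nG)$, which changes $\Lambda$ by a constant factor. ∎

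## 3 Results and discussion

### Models covered

*Random utility link choice.* Let $H_s$ be the expected maximum of $Q$ plus a random shock vector, with ties of probability zero (Baillon & Cominetti, 2008). Let $W$ be the largest absolute shock at the node. Then $|H_s(Q)-\max Q|\le\mathbb EW$, and the chosen link is within $2W$ of $\max Q$. Its absolute regret is at most $2W+\mathbb EW$.

Assumption 2 therefore holds with $\mu=3(\mathbb EW^p)^{1/p}$, for any dependence among the shocks at a node. If $\mathbb Ee^{W/b}\le2$, Jensen's inequality gives exponential tails with $\mu=3b$. This covers probit, recursive logit, nested recursive logit and network GEV. When scales differ between nodes, take the largest $\mu$.

*Corner solutions.* For $\alpha\in(1,2]$, the α-entmax surplus with scale $\nu$ (Peters et al., 2019) is
$$H(Q)=\max_\pi\Big\{\pi^\top Q+\frac{\nu}{\alpha(\alpha-1)}\Big(1-\sum_a\pi_a^\alpha\Big)\Big\},\tag{8}$$
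where $\pi$ ranges over probability vectors. By the optimality conditions, every used link is within $\nu/(\alpha-1)$ of $\max Q$. Also $0\le H(Q)-\max Q\le\nu/(\alpha-1)$. So the model has exponential tails with $\mu=3\nu/(\alpha-1)$.

For the normalization of sparsemax used by Yao & Zhang, the margin is automatic.

**Corollary 13** (Sparsemax). *Let $H_s(Q)=\max_\pi\{\pi^\top Q-\frac\nu2\|\pi\|_2^2\}$ at every node, and let out-degrees be bounded by a constant. For all costs in $[0,C]$, values and flows can be computed to the accuracy of Theorem 5 in $O\big(m\log^{O(1)}(m(2+C/\nu)/\varepsilon)\big)$ operations.*

*Proof.* Used links have absolute regret at most $\nu$, and $H_s\ge\max Q-\nu/2$. So the model has exponential tails with $\mu=2\nu$. If out-degrees are at most $k$, then $H_s(-c)\le-\nu/(2k)$, so $\mu/\delta\le4k$. The gradient is the Euclidean projection of $Q/\nu$ on the simplex, so $L=O(k)$. ∎

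### Comparison with modified policy iteration

Modified policy iteration can take quadratic time even when $\mu/\delta$ is constant. Use (8) with $\alpha=2$ and $\nu=1$. Give node $i\in\{1,\dots,n\}$ a link of cost 1 to node $i-1$, where node 0 is $d$, and a direct link of cost $3n$ to $d$. The zero vector has margin 1, and $J^*_i=i$.

Start from the proper policy that takes all direct links. While $J_{i-1}=3n$, node $i$ gives probability zero to its first link and keeps the value $3n$. After $k$ iterations, all nodes beyond $k$ are thus unchanged, whatever the evaluation depth. The method needs $\Omega(m^2)$ operations, whereas Algorithm 1 needs $m\log^{O(1)}m$.

### Use within equilibrium computation

A proposed potential is checked with one evaluation of $T$. The margin therefore need not be known. One can try $\delta=\mu,\mu/2,\dots$, abort each run of Proposition 12 at its time bound, and check the output. Each run either certifies well-posedness or proves that no potential has margin $\delta$.

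By monotonicity, a potential for free-flow costs remains valid for all higher costs, so it is computed once per demand segment. Under the hypotheses of Theorem 5(iii), each evaluation of aggregate demand in the variational inequality of Yao & Zhang then takes $O(m\Gamma)$ operations per segment. This bounds the cost of a demand evaluation. It does not bound the number of outer iterations.

### Dependence on the margin

At a small margin, sparsemax on a deterministic network can imitate both exact minimization and random transitions.

**Theorem 14** (Sparsemax simulates discounted MDPs). *Consider an MDP with $N$ states, $Z$ nonzero transition probabilities, costs in $[1,2]$ and discount factor $\gamma\in(0,1)$, and let $\varepsilon\in(0,1]$. In $O(Z)$ operations one can build a network with $O(Z)$ links and nonnegative costs such that:*

(i) *every node uses (8) with $\alpha=2$ and a common scale, and the zero vector has margin $\delta>0$;*

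(ii) *$C$, $\mu$ and $1/\delta$ are polynomial in $N$, $1/\varepsilon$ and $1/(1-\gamma)$;*

(iii) *$J^*$ is within $\varepsilon$ of the optimal cost of the MDP at every state.*

*Proof.* Put
$$\varepsilon'=\varepsilon(1-\gamma),\qquad \nu=\frac{9N}{\varepsilon'(1-\gamma)^2},\qquad\omega=\frac{\varepsilon'^2}{4\nu}.$$
Create a node for each state $i$ and for each state-action pair $(i,k)$.

*Action nodes.* Let the pair $(i,k)$ have cost $g$. Let $r$ be the distribution that gives mass $1-\gamma$ to $d$ and $\gamma P(j\mid i,k)$ to state $j$. Link $(i,k)$ to each $j$ in the support of $r$ at cost
$$g+\tfrac\nu2\big(1+\|r\|_2^2-2r_j\big)\ge0.$$
Then $T_{ik}J=\min_\pi\{g+\pi^\top J+\frac\nu2\|\pi-r\|_2^2\}$. In particular $T_{ik}0=g$, and
$$g+r^\top J-\frac1{2\nu}\sum_{j=1}^NJ_j^2\;\le\;T_{ik}J\;\le\;g+r^\top J.\tag{9}$$

*State nodes.* Give $i$ a loop of cost $\omega$, and a link of cost $\nu$ to each $(i,k)$. Write $u=\sum_k\pi_k$ for the probability of leaving $i$. Then
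$$T_iJ-J_i=\min_\pi\Big\{(1-u)\omega+\sum_k\pi_k(J_{ik}-J_i)+\tfrac\nu2\Big(u^2+\sum_k\pi_k^2\Big)\Big\}.\tag{10}$$
If $J_i\le\min_kJ_{ik}$, this is at least $\omega-\omega^2/(2\nu)\ge\omega/2$. Taking $J=0$ proves (i) and (ii), with $\delta=\omega/2$ and $\mu=3\nu$.

At $J^*$, expression (10) vanishes, so $J^*_i>\min_kJ^*_{ik}$. Testing (10) with mass $u=\sqrt{\omega/\nu}$ on the best action gives
$$J^*_i\le\min_kJ^*_{ik}+2\sqrt{\omega\nu}=\min_kJ^*_{ik}+\varepsilon'.$$
With (9), this yields $0\le J^*_i\le3/(1-\gamma)$, so the gap in (9) is at most $\varepsilon'$. Hence $J^*$ satisfies the Bellman equation of the MDP up to $\varepsilon'$ at each state. That equation is a $\gamma$-contraction, which proves (iii). ∎

Replacing $(\mu/\delta)^{O(1)}$ by a polylogarithm in the exponential-tail bound would therefore solve every discounted MDP in $Z\log^{O(1)}\!\big(Z/(\varepsilon(1-\gamma))\big)$ operations. We know of no such algorithm. The barrier is conditional and does not determine the best exponent of $\mu/\delta$.

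## 4 Conclusions

Under a moment condition on regret, and at a fixed ratio of dispersion to margin, perturbed utility Markovian loading with nonnegative costs is almost as cheap as a shortest path tree, up to a subpolynomial factor. Cycles, corner solutions and long trips do not change this conclusion. Well-posedness can be certified within the same bound, and the algorithm accesses the choice model only through its surplus functions and their gradients.

The bounds count real arithmetic operations. Their exponents have not been optimized, and no experiments are reported. The best dependence on $\mu/\delta$ remains open, as does the case in which regret has only a bounded first moment.
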